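# The Union Bound for Random Quadratic Bottleneck Problems Is Tight up to a Constant per Element

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the quadratic bottleneck problem (QBP) with independent pair costs, uniform on $[0,1]$, on an arbitrary clutter whose members have at least two elements. We show that the probability that the optimal value is at most $q$ is at least half of the best union bound, once each set in that bound is discounted by an absolute constant factor per element. An example shows that such a discount is necessary. Consequently, the median optimal value is within an absolute constant factor of the Kahn–Kalai expectation threshold. The logarithmic factor that is unavoidable for linear bottleneck problems therefore disappears for every QBP. For matroid bases it suffices to count the bases of contractions. For spanning trees of $K_n$ and for $n\times n$ assignments, the optimal value is $1-(2\ln n+O(1))/n$, with the $O(1)$ term bounded in probability.

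**Keywords:** bottleneck problems; quadratic optimization; random costs; expectation thresholds; spanning trees

## 1. INTRODUCTION

Let $\mathfrak F$ be a nonempty clutter on a finite set $E$. Its members, the feasible solutions, are assumed to have at least two elements. Write $P[S]$ for the set of two-element subsets of $S$. Given costs $f$ on $P[E]$, the quadratic bottleneck problem (QBP) [19] asks for

$$\mathrm{OPT}=\min_{T\in\mathfrak F}\ \max_{\{x,y\}\in P[T]}f(\{x,y\}).$$

Throughout, the costs are independent and uniform on $[0,1]$. Call a set *$q$-cheap* if all its pairs cost at most $q$, and put $p(q)=\mathbb P(\mathrm{OPT}\le q)$. Thus $p(q)$ is the probability that a random graph of density $q$ on $E$ contains a feasible solution as a clique.

Burkard and Fincke [4], Szpankowski [22] and Albrecher [2] gave conditions under which the best and worst solutions of a random bottleneck problem have asymptotically equal values. Punnen and Zhang [19] carried these results over to QBP by viewing it as a linear bottleneck problem (LBP) on the lifted clutter $\{P[T]:T\in\mathfrak F\}$. Their estimate is a union bound over $\mathfrak F$. More generally, call $\mathfrak G$ a *cover* if every feasible solution contains a member of $\mathfrak G$, and define

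$$\kappa_K(q)=\min_{\mathfrak G\text{ a cover}}\ \sum_{S\in\mathfrak G}K^{-|S|}q^{\binom{|S|}2}.$$

Then $p(q)\le\kappa_1(q)$. We ask how far this bound can be from the truth.

For LBP the answer is known. Park and Pham [18], following [3, 9], proved the conjecture of Kahn and Kalai [13] that the median optimum exceeds the best such lower bound by at most a factor $O(\ln r)$, where $r$ is the largest size of a solution. Spanning trees of $K_n$ show that the logarithm is needed. It has been removed under extra hypotheses, such as stronger intersection bounds [21] or bounded VC dimension [20]. Applied to a lifted clutter, the theorem of [18] retains the logarithm and gives no information when OPT is close to 1. Precise results for QBP exist in special cases. When $\mathfrak F$ consists of all $r$-subsets of $E$, they follow from work on the independence number of random graphs [6, 10].

In this article we prove that there is an absolute constant $K$ such that, for every $\mathfrak F$ as above and every $q\in(0,1)$,

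$$\tfrac12\,\kappa_K(q)\ \le\ p(q)\ \le\ \kappa_1(q).\tag{1}$$

The loss is a constant per element, although the costs sit on pairs. This removes the logarithm for all lifted clutters, and it identifies the leading constant of $1-\mathrm{OPT}$ for spanning trees of $K_n$ and for assignments.

Section 2 bounds the overlap of two random solutions independently of their size. Section 3 combines this bound with a weighted second moment argument, a method used in [1, 6]. Section 4 proves (1). One step there uses the recent proof of Talagrand's conjecture on fractional covers [8, 17]. Section 5 treats special cases.

Write $\lambda=\ln(1/q)$ and $\psi(k)=ck+\lambda\binom k2$, where $c>0$ is a parameter. For a probability distribution $\mu$ on $\mathfrak F$, let $\mu[S]=\mu\{T:S\subseteq T\}$. We call $\mu$ *$(c,q)$-spread* if $\mu[S]\le e^{-\psi(|S|)}$ for all $S$. A random set $R$ is *$\rho$-spread* if $\mathbb P(S\subseteq R)\le\rho^{|S|}$ for all $S$. In that case, expanding $\prod_{x\in B}(1+(e^t-1)1_{x\in R})$ gives

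$$\mathbb E\,e^{t|B\cap R|}\le\exp(\rho e^t|B|)\qquad(B\text{ fixed},\ t\ge0).\tag{2}$$

Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$. We use the Donsker–Varadhan inequality in the form

$$\mathbb E\,\Phi(X,Y)\le I(X;Y)+\mathbb E_Y\ln\mathbb E_{\tilde X}e^{\Phi(\tilde X,Y)},\tag{3}$$

where $\tilde X$ is a copy of $X$ independent of $Y$. Unmarked norms are Euclidean.

## 2. THE OVERLAP OF TWO RANDOM SOLUTIONS

We begin by showing that a random set has small entropy if unions of its copies grow slowly.

**LEMMA 1:** Let $S$ be a random subset of $E$, and let $\omega_t$ be the expected size of the union of $t$ independent copies of $S$. Then

$$H(S)\le\sum_{t\ge2}\frac{\omega_t}{t(t-1)}.$$

**PROOF:** If $x\in S$ with probability $\pi$, the entropy of this event is at most

$$\pi+\pi\ln\frac1\pi=\sum_{t\ge2}\frac{1-(1-\pi)^t}{t(t-1)}.$$

Sum over $x$ and use subadditivity of entropy. □

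**LEMMA 2:** Let $T,\tilde T$ be independent samples from a $(c,q)$-spread distribution $\mu$, where $c\ge300$. If $k\ge2$ and $\lambda k\ge1/2$, then

$$\mathbb P(|T\cap\tilde T|\ge k)\le e^{-ck/2}q^{\binom k2}.$$

**PROOF:** The probability is at most $M=\sum_{|S|=k}\mu[S]^2$, which we may assume is positive. Choose a $k$-set $S$ with probability $\mu[S]^2/M$. Then choose $R$ from $\mu$ conditioned on containing $S$. Put

$$\beta=\mathbb E\ln(1/\mu[S])\ge\psi(k),\qquad\Delta=D(\mathrm{law}(R)\,\|\,\mu).$$

The chain rule gives $\beta=I(S;R)+\Delta$. Also $H(S)=2\beta+\ln M$ and $H(S)=I(S;R)+H(S|R)$. Hence

$$\ln M\le H(S|R)-\beta.\tag{4}$$

Let $U_t$ be the union of $t$ copies of $S$ that are conditionally independent given $R$. Since $U_t\subseteq R$,

$$\mathbb E\ln\frac1{\mu[U_t]}\le\mathbb E\,D(\mathrm{law}(R|U_t)\,\|\,\mu)=I(U_t;R)+\Delta\le tI(S;R)+\Delta\le t\beta.$$

As $|U_t|\ge2$, spreadness gives $\ln(1/\mu[U_t])\ge\lambda|U_t|^2/4$. Thus $\mathbb E|U_t|\le2\sqrt{t\beta/\lambda}$. Applying Lemma 1 conditionally on $R$ and averaging, we obtain

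$$H(S|R)\le2\sqrt{\beta/\lambda}\,\sum_{t\ge2}\frac1{(t-1)\sqrt t}\le6\sqrt{\beta/\lambda}.$$

The function $6\sqrt{\beta/\lambda}-\beta$ decreases for $\beta\ge9/\lambda$, and $\psi(k)\ge ck\ge9/\lambda$. So (4) yields

$$\ln M\le-\psi(k)+6\sqrt{\psi(k)/\lambda}\le-\psi(k)+6k\sqrt{2c+\tfrac12}\le-\psi(k)+ck/2.\qquad\square$$

## 3. A WEIGHTED SECOND MOMENT ARGUMENT

When $q$ is close to 1, Lemma 2 does not control overlaps of size below $1/(2\lambda)$. These can make the ordinary second moment exponentially large. We therefore replace the incidence vector of $T$ by a vector that still equals 1 on $T$ but is approximately centered.

In Lemmas 3 and 5, $\lambda\le1/4$ and $\mu$ is $(c,q)$-spread. The symbol $o(1)$ denotes a quantity tending to zero as $c\to\infty$, uniformly in $\mathfrak F$, $\mu$ and $q$.

The first step splits each solution into layers. It uses the density-restoring partition of [12]. A related decomposition into spread blocks appears in [23].

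**LEMMA 3:** For large $c$ there is a subfamily of $\mu$-measure $1-o(1)$, with a partition $T=T_1\cup\dots\cup T_h$ of each of its members, having the following properties. Let $\nu$ be $\mu$ conditioned on the subfamily, and put

$$T_{\le i}=T_1\cup\dots\cup T_i,\qquad n_i=6c4^i/\lambda,\qquad\rho_i=2\exp(-c4^{i-1}).$$

Then $|T_{\le i}|\le n_i$. Under $\nu$, the set $T_i$ is $\rho_i$-spread and $T$ is $\rho_1$-spread.

**PROOF:** Fix $i\ge1$ and put $\ell=c4^i$. Start with $\mathfrak R$ equal to the support of $\mu$. While $\mu(\mathfrak R)>e^{-\ell}$, choose an inclusion-maximal set $S$ with

$$\mu\{T\in\mathfrak R:S\subseteq T\}\ge e^{-\ell|S|}\mu(\mathfrak R).$$

The empty set satisfies this inequality, so $S$ exists. Set $S_i(T)=S$ for the members $T\in\mathfrak R$ that contain $S$, and remove them from $\mathfrak R$.

By maximality, for every $A$ the sets with $A\subseteq T\setminus S$ make up at most a fraction $e^{-\ell|A|}$ of the measure removed in that step. Summing over the steps,

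$$\mu\{T:S_i(T)\text{ is defined and }A\subseteq T\setminus S_i(T)\}\le e^{-\ell|A|}.\tag{5}$$

If a chosen $S$ has $k\ge1$ elements, then $e^{-2\ell k}\le\mu[S]\le e^{-\lambda k^2/2}$. Hence $k\le4\ell/\lambda$.

Choose $h$ so that $\exp(-c4^h)$ is smaller than every positive value $\mu(T)$. Then (5) forces $S_h(T)=T$ throughout the support. Discard the solutions for which some $S_i(T)$ is undefined. Their measure is at most $\sum_i\exp(-c4^i)=o(1)$.

Define the layers by $T_{\le i}=S_1(T)\cup\dots\cup S_i(T)$. The size bound follows by summation. Since $T_{i+1}\subseteq T\setminus S_i(T)$, inequality (5) gives the spreadness of $T_{i+1}$. That of $T_1$ and $T$ follows from the hypothesis on $\mu$. □

Next we resample a set from its posterior distribution given a noisy observation. This device was used for spread measures in [16], and subtracting a posterior mean is familiar from stochastic localization [7]. Li [15] relates spread sets to product measures by a different method.

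**LEMMA 4:** Let $A$ be a random subset of a finite set. Let $N$ be an independent vector of independent Poisson variables with means $\theta_x>0$. Put $Z=1_A+N$, and let $(A',N')$ be a conditionally independent copy of $(A,N)$ given $Z$. Then

$$I(A;A')\le\mathbb E\sum_{x\in A\cap A'}\ln(1+1/\theta_x).\tag{6}$$

Moreover, $d=1_A-1_{A'}$ equals $N'-N$, and for every vector $v$,

$$\mathbb E\,e^{\langle v,d\rangle}\le\exp\Big(\sum_x\theta_x(\cosh2v_x-1)\Big).\tag{7}$$

If all $\theta_x\le1$, then also

$$\mathbb E\,e^{\langle v,d\rangle}\le e^{3\|v\|^2}.\tag{8}$$

**PROOF:** Let $\sigma$ be the law of $A$ and $P_0$ the law of $N$. Given $A$, the density of $Z$ relative to $P_0$ is $L_A(z)=\prod_{x\in A}z_x/\theta_x$. Put $L=\sum_A\sigma(A)L_A$. The law of $(A,A',Z)$ is

$$\sigma(A)\sigma(A')L_AL_{A'}P_0/L.$$

Compare it with the probability law $\sigma(A)\sigma(A')L_AL_{A'}P_0/\Gamma$, where

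$$\Gamma=\mathbb E_{P_0}L_AL_{A'}=\prod_{x\in A\cap A'}(1+1/\theta_x).$$

Under the second law, $A$ and $A'$ are independent with law $\sigma$. Data processing gives $I(A;A')\le\mathbb E\ln\Gamma-\mathbb E\ln L(Z)$. The last expectation is a relative entropy and so is nonnegative. This proves (6).

The identity $d=N'-N$ follows from $1_A+N=Z=1_{A'}+N'$. Cauchy–Schwarz and the Poisson moment generating function give (7). For (8), apply (7) to the coordinates with $|v_x|\le1$, where $\cosh2v_x-1\le3v_x^2$. On the other coordinates use $|v_xd_x|\le v_x^2$. □

By Jensen's inequality, (7) and (8) also hold for any conditional expectation of $d$.

**LEMMA 5:** Let $0<\delta\le1/2$, and let $c$ be sufficiently large in terms of $\delta$. There are a subfamily $\mathfrak A$ with $\mu(\mathfrak A)\ge1/2$ and vectors $a(T)=1_T-b(T)$, for $T\in\mathfrak A$, such that:

(i) $b(T)$ is nonnegative and vanishes on $T$, with $\|b(T)\|^2\le\delta/\lambda$ and $\|b(T)\|_\infty^4\le\delta/\lambda$.

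(ii) If $T,\tilde T$ are independent samples from $\mu$ conditioned on $\mathfrak A$, then $X=\langle a(T),a(\tilde T)\rangle$ satisfies

$$\mathbb P(X\ge z)\le2e^{-\lambda z^2/\delta}\quad(0\le z\le2/\lambda),\qquad\mathbb P(X\le-z)\le2e^{-\lambda z^2/\delta}\quad(z\ge0).$$

**PROOF:** Let $T$ have the law $\nu$ of Lemma 3. Let $\eta$ be a sufficiently small absolute multiple of $\delta$, and take $c$ large in terms of $\eta$.

*Step 1: resampling the whole solution.* Apply Lemma 4 to the set $\{(x,i):x\in T_i\}$, giving coordinate $(x,i)$ the mean $\theta_i=\exp(-2^i\sqrt c)$. This produces a solution $T'$ with law $\nu$. Put

$$\alpha_i=\ln(1+1/\theta_i),\qquad Y_i=|T_i\cap T'_{\le i}|+|T'_i\cap T_{\le i}|.$$

Then $|T\cap T'|\le\sum_iY_i$, and (6) gives $I(T;T')\le\sum_i\alpha_i\mathbb EY_i$. Apply (3) with $\Phi=\sum_i(\alpha_i+1)Y_i$. By Jensen's inequality,

$$\mathbb E|T\cap T'|\le\sum_i\mathbb EY_i\le\ln\mathbb E_{\rm ind}\,e^{\Phi},$$

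where $\mathbb E_{\rm ind}$ takes the two solutions to be independent.

Use Hölder's inequality with exponent $2^{i+1}$ for each of the two terms of $Y_i$, and then (2). Since $\alpha_i+1\le2^{i+1}\sqrt c$, we get

$$\mathbb E|T\cap T'|\le\sum_i2^{-i}n_i\rho_i\exp(4^{i+1}\sqrt c)=o(1)/\lambda.\tag{9}$$

Let $u_*(T)=\mathbb E[1_{T'}|T]$. The solutions $T,T'$ are independent and identically distributed given the observation $Z$. Therefore

$$\mathbb E\|u_*\|^2\le\mathbb E\big\|\mathbb E[1_T|Z]\big\|^2=\mathbb E|T\cap T'|.$$

*Step 2: correcting the values on $T$.* Set $A_0=T$, $A_0'=T'$ and $A_{j+1}=T\cap A_j'$. For $j\ge1$, draw $A_j'$ from $A_j$ by Lemma 4 with all means equal to 1, using fresh randomness. Since $A_j\subseteq T$, data processing and (6) give

$$I(T;A_j')\le I(A_j;A_j')\le\mathbb E|A_{j+1}|.$$

Now (3) with $\Phi=2|T\cap A_j'|$, followed by (2), gives $\mathbb E|A_{j+1}|\le e^2\rho_1\mathbb E|A_j|$ for $j\ge1$. Together with (9), this shows that for some $\gamma=o(1)$,

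$$\mathbb E\|u_*\|^2\le\gamma/\lambda,\qquad\mathbb E|A_j|\le\gamma^j/\lambda\quad(j\ge1).$$

Define

$$u_j(T)=\mathbb E[1_{A_j}-1_{A_j'}\,|\,T],\qquad a(T)=\sum_{j\ge0}u_j(T).$$

The series converges absolutely. At a coordinate in $T$ it telescopes to 1, and at any other coordinate all its terms are nonpositive. As $u_0=1_T-u_*$, we have $b=u_*-\sum_{j\ge1}u_j$.

Let $\mathfrak A$ consist of the solutions with

$$\|u_*\|^2\le\eta/\lambda,\qquad\|u_j\|^2\le16^{-j}\eta/\lambda\quad(j\ge1).$$

Since $\mathbb E\|u_j\|^2\le2\mathbb E|A_j|$, Markov's inequality gives $\nu(\mathfrak A)\ge3/4$ for large $c$. In particular $\mu(\mathfrak A)\ge1/2$.

On $\mathfrak A$ we have $\|b\|\le2\sqrt{\eta/\lambda}$. Each of the vectors $u_*,u_j$ has entries in $[-1,1]$, so its maximum norm is at most the square root of its Euclidean norm. Hence $\|b\|_\infty\le2(\eta/\lambda)^{1/4}$. This proves (i).

*Step 3: the lower tail.* Take $T,\tilde T$ independent with law $\nu$, and mark functions of $\tilde T$ with a tilde. Write $\hat{\mathbb E}$ for expectation restricted to the event $T,\tilde T\in\mathfrak A$, without renormalizing. Say that $W$ has *scale* $\sigma$ if $\hat{\mathbb E}e^{tW}\le e^{\sigma^2t^2}$ for all real $t$. By Hölder's inequality, scales add under summation.

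Every $u_j$ satisfies (8). For $j=0$ this follows from the same proof, because adding the noise over the layers gives Poisson means $\sum_i\theta_i\le1$. Consequently $\langle u_j,\tilde v\rangle$ has scale $\sqrt3\,r$ whenever $\tilde v$ is a function of $\tilde T$ with norm at most $r$ on $\mathfrak A$.

In each product $\langle u_j,\tilde u_l\rangle$, use the norm bound for the factor with the larger index. It follows that both

$$W_1=\sum_{(j,l)\ne(0,0)}\langle u_j,\tilde u_l\rangle\qquad\text{and}\qquad W_2=W_1-\langle u_*,\tilde u_0\rangle-\langle u_0,\tilde u_*\rangle$$

have scale $O(\sqrt{\eta/\lambda})$. For $T,\tilde T\in\mathfrak A$,

$$X=|T\cap\tilde T|-\langle u_*,\tilde u_*\rangle+W_2\ge W_2-\eta/\lambda.$$

For $z\ge2/\lambda$, the event $X\le-z$ therefore implies $W_2\le-z/2$. By Chernoff's bound, its restricted probability is at most $\exp(-\Omega(\lambda z^2/\eta))$.

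*Step 4: deviations up to $2/\lambda$.* Put $d_i=\mathbb E[1_{T_i}-1_{T_i'}|T]$ and $d_{\le i}=d_1+\dots+d_i$. Then

$$\langle u_0,\tilde u_0\rangle=\sum_i\big(\langle d_i,\tilde d_{\le i}\rangle+\langle\tilde d_i,d_{\le i-1}\rangle\big).$$

The vector $d_{\le i}$ has entries in $[-1,1]$ and squared norm at most $2n_i$. For any fixed $v$ with these two properties, (7) and $\cosh y-1\le y^2e^{|y|}/2$ give

$$\ln\mathbb E\,e^{\tau\langle d_i,v\rangle}\le4\theta_in_i\tau^2e^{2|\tau|}.$$

Apply Hölder's inequality with exponents $2^{i+1}$, as in Step 1. For $|t|\le2/\eta$ and large $c$,

$$\ln\mathbb E\,e^{t\langle u_0,\tilde u_0\rangle}\le t^2\sum_i2^{i+4}n_i\exp\big(-2^i(\sqrt c-4|t|)\big)\le\eta t^2/\lambda.$$

Since $X=\langle u_0,\tilde u_0\rangle+W_1$, Cauchy–Schwarz gives

$$\hat{\mathbb E}e^{tX}\le\exp(C\eta t^2/\lambda)\qquad(|t|\le1/\eta)$$

with an absolute constant $C\ge1$. For $0\le z\le2/\lambda$ we may take $t=\pm\lambda z/(2C\eta)$. This bounds each restricted tail by $\exp(-\lambda z^2/(4C\eta))$. Conditioning on $T,\tilde T\in\mathfrak A$ costs a factor of at most $16/9$, and (ii) follows. □

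**THEOREM 6:** For every $\varepsilon>0$ there is a constant $c=c(\varepsilon)$ such that, for all $\mathfrak F$ and $q\in(0,1)$, the existence of a $(c,q)$-spread distribution on $\mathfrak F$ implies $p(q)\ge1-\varepsilon$.

**PROOF:** If $\lambda>1/4$, take $\mathfrak A=\mathfrak F$ and $a(T)=1_T$. Otherwise take $\mathfrak A$ and $a$ from Lemma 5. Define

$$\chi_{xy}=q^{-1}1_{\{f(\{x,y\})\le q\}}-1.$$

These variables are independent, with mean 0 and variance $s=e^\lambda-1$. Averaging over $T$ drawn from $\mu$ conditioned on $\mathfrak A$, put

$$Y=\mathbb E_T\prod_{\{x,y\}\in P[E]}\big(1+a_x(T)a_y(T)\chi_{xy}\big).$$

If $T$ is not $q$-cheap, one of its factors is zero. So $Y\ne0$ implies $\mathrm{OPT}\le q$. Since $\mathbb EY=1$, Cauchy–Schwarz gives $p(q)\ge1/\mathbb EY^2$. Moreover,

$$\mathbb EY^2=\mathbb E_{T,\tilde T}\,Q,\qquad Q=\prod_{\{x,y\}}(1+sz_xz_y),\qquad z_x=a_x(T)a_x(\tilde T).$$

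Write $k=|T\cap\tilde T|$. If $\lambda>1/4$, then $Q=q^{-\binom k2}$, and Lemma 2 gives $\mathbb EQ\le1+\sum_{k\ge2}e^{-ck/2}$.

Suppose $\lambda\le1/4$. Then $s\le2\lambda$, and by (i) all factors of $Q$ are nonnegative. The factors inside $T\cap\tilde T$ equal $e^\lambda$. Bound the others by $1+y\le e^y$. Using $\sum_xz_x=X$ and $\sum_xz_x^2\ge k$, we obtain

$$\ln Q\le\lambda\binom k2+\frac s2(X^2-k^2)\le\lambda X^2.\tag{10}$$

Integrating the tail bounds (ii) gives

$$\mathbb E[Q;\,X\le2/\lambda]\le1+\frac{4\delta}{1-\delta}.$$

By (i), we always have $X\le k+\delta/\lambda$. So $X>2/\lambda$ implies $k\ge1/\lambda$, and the first inequality in (10) gives $Q\le q^{-\binom k2}e^{3\delta k}$. Lemma 2 and $\mu(\mathfrak A)\ge1/2$ now yield

$$\mathbb E[Q;\,X>2/\lambda]\le4\sum_{k\ge2}e^{-(c/2-3\delta)k}.$$

Choosing $\delta$ small and then $c$ large makes $\mathbb EY^2\le1+\varepsilon$ in both cases. □

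## 4. COVERS AND EXPECTATION THRESHOLDS

Linear programming duality turns the absence of a spread distribution into a fractional cover, which we must round. For small sets we use the following theorem, proved by OpenAI [17] and stated here in the form given by Fischer and Person [8, Theorem 1.2].

> Let $g\ge0$ be a function on the nonempty subsets of $E$, and let $\rho\in[0,1]$ satisfy $\sum_Sg(S)\rho^{|S|}\le1/2$. Then there is a family $\mathfrak G$ with $\sum_{S\in\mathfrak G}(\rho/34)^{|S|}\le1/2$ such that every $T$ with $\sum_{S\subseteq T}g(S)\ge1$ contains a member of $\mathfrak G$.

Applied to the lifted clutter, this theorem would lose a constant per pair. For large sets we use Lemma 1 instead.

**LEMMA 7:** Let $g\ge0$ be defined on the nonempty subsets of $E$. Suppose that

$$\sum_{S\subseteq T}g(S)\ge1\quad(T\in\mathfrak F),\qquad\sum_Sg(S)e^{-\psi(|S|)}\le1.$$

Then $\kappa_K(q)\le1/2$ for some $K$ depending only on $c$.

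**PROOF:** Call $S$ *small* if $\lambda(|S|-1)<1/2$, and *large* otherwise. Each feasible solution receives weight at least $1/2$ from sets of one of these two kinds.

A small set satisfies $q^{\binom{|S|}2}\ge e^{-|S|/4}$. Apply the quoted theorem to $2g$, restricted to small sets, with $\rho=e^{-c-1/4}/4$. It gives a family of nonempty sets that covers the solutions of the first kind. The weight of this family in $\kappa_K$ is at most $1/2$ when $K\ge34/\rho$.

For the second kind, define a distribution $\pi$ by $\pi(S)=g(S)e^{-\psi(|S|)}$, placing any remaining mass on $\emptyset$. Let $\pi_t$ be the law of the union of $t$ independent samples from $\pi$. Put $c'=(c+3)^2+4$, and let $\mathfrak G$ consist of the nonempty sets $U$ such that

$$e^{-c'|U|}q^{\binom{|U|}2}\le2^{-t}\pi_t(U)\quad\text{for some }t\ge1.\tag{11}$$

The left sides sum to at most 1 over $\mathfrak G$. We show that every solution $T$ of the second kind contains a member of $\mathfrak G$.

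For some $k\ge2$ with $y:=\lambda(k-1)/2\ge1/4$, the $k$-subsets of $T$ have total $g$-weight at least $2^{-k}$. Their $\pi$-measure is then at least $e^{-k(y+c+1)}$. Condition $\pi$ on these subsets, and let $U_t$ be the union of $t$ independent samples from the conditioned law. Then

$$\mathbb P(U_t=U)\le e^{tk(y+c+1)}\pi_t(U).$$

Put $\omega_t=\mathbb E|U_t|$. Since $\omega_t\le|T|$, we can choose $t$ to maximize $\omega_t/t^{2/3}$. Write $\omega=\omega_t$ and $\xi=\omega/k\ge1$. Maximality gives $t\le\xi^{3/2}$ and $\omega_{jt}\le j^{2/3}\omega$ for all $j$. By Lemma 1, $H(U_t)\le4\omega$. Hence

$$\mathbb E\ln\frac{2^t}{\pi_t(U_t)}\le4\omega+tk(y+c+2)\le4\omega+\omega\sqrt\xi\,(y+c+2).$$

Because $y\ge1/4$,

$$\sqrt\xi\,(y+c+2)-\xi y\le\sqrt\xi\,(c+\tfrac94)-\xi/4\le(c+3)^2.$$

Also $\omega\xi y\le\lambda\omega(\omega-1)/2$. By convexity,

$$\mathbb E\ln\frac{2^t}{\pi_t(U_t)}\le c'\omega+\frac{\lambda\omega(\omega-1)}2\le\mathbb E\Big[c'|U_t|+\lambda\binom{|U_t|}2\Big].$$

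Thus some value of $U_t$, necessarily a nonempty subset of $T$, satisfies (11).

The two families together form a cover by nonempty sets, of weight at most $3/2$ for $K=\max\{34/\rho,e^{c'}\}$. Tripling $K$ completes the proof. □

**THEOREM 8:** There is an absolute constant $K$ such that (1) holds for every $\mathfrak F$ and every $q\in(0,1)$.

**PROOF:** The upper bound is the union bound. For the lower bound, take $c=c(1/4)$ from Theorem 6 and the corresponding $K$ from Lemma 7. If $p(q)>1/2$, the cover $\{\emptyset\}$ suffices.

Suppose $p(q)\le1/2$. Consider the linear program that maximizes the total mass of a nonnegative measure $\mu$ on $\mathfrak F$, subject to $\mu[S]\le e^{-\psi(|S|)}$ for all nonempty $S$. Its value is less than 1, since otherwise rescaling would give a $(c,q)$-spread distribution, contrary to Theorem 6. An optimal dual solution satisfies the hypotheses of Lemma 7. Hence $\kappa_K(q)\le1/2$.

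Now let $N=\lfloor1/(2p(q))\rfloor$, and apply this conclusion to the union of $N$ copies of $\mathfrak F$ on disjoint ground sets. For that clutter, a $q$-cheap solution exists with probability at most $Np(q)\le1/2$. A cover of weight at most $1/2$ does not contain $\emptyset$, so it includes $N$ disjoint covers, one for each copy. One of these has weight at most $1/(2N)\le2p(q)$. □

The following example shows that a constant loss per element is necessary. Split $E$ into $r$ ordered pairs, called classes, and let the feasible solutions take one element from each class. Choose $q$ with $q^{r-1}=1/4$. The uniform distribution satisfies $\mu[S]\le q^{\binom{|S|}2}$, and every cover satisfies $\sum_S\mu[S]\ge1$. Thus $\kappa_K(q)\ge K^{-r}$.

Following [14], consider a $q$-cheap solution that uses as few second elements as possible. In each class where it uses the second element, the first element forms a pair of cost above $q$ with one of the other $r-1$ chosen elements. For a fixed solution, these events have probability $3/4$ and are independent of each other and of its cheapness. Therefore

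$$p(q)\le2^{-r}(1+3/4)^r=(7/8)^r.$$

So $K\ge8/7$ in Theorem 8, and $K^{-|S|}$ cannot be replaced by any factor $e^{-o(|S|)}$.

Let $q_c$ be the median of OPT, and let $q_E$ be the largest $q$ with $\kappa_1(q)\le1/2$. In a cover of the lifted clutter, each set of pairs may be enlarged to all pairs of the elements it touches. Hence $q_E$ is exactly the Kahn–Kalai expectation threshold of the lifted clutter.

**COROLLARY 9:** There is an absolute constant $C$ such that, for every $\mathfrak F$,

$$q_E\le q_c\le Cq_E\qquad\text{and}\qquad1-q_c\ge(1-q_E)^2/C.$$

**PROOF:** The union bound gives $q_E\le q_c$. Put $N=\lceil4K\rceil$ and $q=q_c/N$. A union of $N$ independent random graphs of density $q$ has density at most $q_c$. Thus $(1-p(q))^N\ge1/2$, and so $p(q)\le1/(4K)$.

By Theorem 8, $\kappa_K(q)\le1/(2K)$. An optimal cover therefore contains no set with fewer than two elements. Since $k\le2\binom k2$ for $k\ge2$, we get $\kappa_1(q/K^2)\le1/2$. Hence $q_c\le NK^2q_E$.

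For the last assertion, put $\lambda_E=\ln(1/q_E)$ and

$$B=\max_{k\ge0}\big(k\ln K-\lambda_Ek(k-1)/4\big)=O(1+1/\lambda_E).$$

Then $\kappa_K(\sqrt{q_E})\ge e^{-B}\kappa_1(q_E)=e^{-B}/2$, so $p(\sqrt{q_E})\ge e^{-B}/4$. Intersecting $J$ independent random graphs shows that $p(q^{1/J})^J\ge p(q)$ for every $q$. Taking $J=\lceil B/\ln2\rceil+2$ gives $\ln(1/q_c)\ge\lambda_E/(2J)$, which implies the assertion. □

## 5. SPANNING TREES, ASSIGNMENTS AND MATROIDS

Ordinary spreadness determines the optimum of a random LBP only up to a logarithmic factor [9]. For QBP it gives a sharper estimate.

**THEOREM 10:** Suppose that all feasible solutions have $r\ge2$ elements and that $\mathfrak F$ carries a $\rho$-spread distribution. Then, with probability at least $1-2\varepsilon$,

$$\ln\frac1\rho-c(\varepsilon)\ \le\ \frac{r-1}2\,\ln\frac1{\mathrm{OPT}}\ \le\ \frac{\ln|\mathfrak F|+\ln(1/\varepsilon)}r.$$

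**PROOF:** The right inequality follows from $p(q)\le|\mathfrak F|q^{\binom r2}$. The left one is trivial if $e^c\rho\ge1$, where $c=c(\varepsilon)$. Otherwise the distribution is $(c,q)$-spread for $q=(e^c\rho)^{2/(r-1)}$, and Theorem 6 applies. □

We use a result of Chekuri, Vondrák and Zenklusen [5]. For every point $x$ of the base polytope of a matroid, there is a distribution $\mu$ on bases with marginals $x$ such that

$$\mu[S]\le\prod_{e\in S}x_e\qquad\text{for all }S.\tag{12}$$

Below, $O_P(1)$ denotes a term bounded in probability.

**COROLLARY 11:** Fix $\gamma>0$. For spanning trees of a $d$-regular graph with $n\ge3$ nodes and edge connectivity at least $\gamma d>0$,

$$\ln\frac1{\mathrm{OPT}}=\frac{2\ln d+O_P(1)}{n-2}.$$

For spanning trees of $K_n$, and for perfect matchings of $K_{n,n}$,

$$\mathrm{OPT}=1-\frac{2\ln n+O_P(1)}n.$$

**PROOF:** By the theorem of Nash-Williams and Tutte, the graph has $\max\{1,\lfloor\gamma d/2\rfloor\}$ edge-disjoint spanning trees. Applying (12) to their average gives an $O(1/d)$-spread distribution. There are at most $d^{n-1}$ spanning trees. For perfect matchings, $|\mathfrak F|=n!\le n^n$, and the uniform distribution is $(e/n)$-spread because $(n-k)!/n!\le(e/n)^k$. Apply Theorem 10. □

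Theorem 14 of [19] bounds the ratio of the worst to the best spanning tree value by $n^{n/(n-1)^2}$. Its proof counts $(n-1)^2$ independent costs in a tree. With one cost per unordered pair there are only $\binom{n-1}2$. Since the worst value is $1-O_P(n^{-2})$, Corollary 11 shows that on $K_n$ the exponent must then be asymptotically doubled. If ordered pairs of distinct edges have independent costs, the optimum is distributed as $\sqrt{\mathrm{OPT}}$, and the exponent in [19] is asymptotically exact.

For arbitrary matroids, including spanning trees of irregular graphs, the minimization over covers can be replaced by one over contractions.

**THEOREM 12:** Let $\mathfrak F$ be the family of bases of a matroid $M$ of rank $r\ge2$. Let $\tau_k$ be the least number of bases of a rank-$k$ contraction of $M$. With $K$ as in Theorem 8,

$$\frac12\min_{0\le k\le r}(eK)^{-k}\tau_kq^{\binom k2}\ \le\ p(q)\ \le\ \min_{0\le k\le r}\tau_kq^{\binom k2}.$$

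**PROOF:** The bases of any contraction form a cover, which gives the upper bound.

For the lower bound, delete loops and let $x$ maximize $\sum_ex_e\ln(1/x_e)$ over the base polytope. This is the lexicographically optimal base of Fujishige [11], and all its coordinates are positive. Let $E_1,\dots,E_h$ be its level sets, with values $1/d_1>\dots>1/d_h$. Put $A_j=E_{j+1}\cup\dots\cup E_h$.

Call $A$ *tight* if $x(A)$ equals its rank. If $x_e<x_{e'}$, some tight set contains $e$ but not $e'$, since otherwise moving mass from $e'$ to $e$ would improve $x$. Tight sets are closed under union and intersection, so every $A_j$ is tight.

Take $\mu$ as in (12). By tightness, every base in its support has exactly $x(E_i)$ elements in $E_i$. Moreover, $M/A_j$ has rank $k_j=x(E_1\cup\dots\cup E_j)$. Let $\varphi$ be piecewise linear, with $\varphi(0)=0$ and slope $\ln d_j$ on $[k_{j-1},k_j]$. Then $\mu[S]\le e^{-\varphi(|S|)}$ for $|S|\le r$. Every cover satisfies $\sum_S\mu[S]\ge1$, so

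$$\kappa_K(q)\ge\min_{0\le k\le r}e^{\varphi(k)}K^{-k}q^{\binom k2}.$$

The logarithm of this expression is concave on each interval $[k_{j-1},k_j]$. The minimum is therefore attained at some $k_j$.

Let $y$ be the marginal vector of a uniformly random base of $M/A_j$. Replacing the coordinates of $x$ outside $A_j$ by $y$ gives a point of the base polytope of $M$. Subadditivity of entropy and the optimality of $x$ give

$$\ln\tau_{k_j}\le k_j+\sum_{e\notin A_j}y_e\ln(1/y_e)\le k_j+\varphi(k_j).$$

The result follows from Theorem 8. □

## 6. CONCLUSION

For QBP with independent uniform costs, the best union bound describes the probability that the optimum is at most $q$, up to a constant factor per element, and this loss is necessary. In particular, lifted clutters satisfy the Kahn–Kalai bound without its logarithm.

Two questions remain open. We do not know whether the exponent 2 in Corollary 9 can be lowered to $1+o(1)$. Our proofs also give no efficient way to find the solutions they guarantee, and it would be interesting to know how closely a polynomial-time algorithm can approach the values in Corollary 11.
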